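# Approximation Limits of Resource Dimensioning and Placement under Multiple Node Failures in Mobile Edge Clouds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stateful services in mobile edge computing can be protected by standby instances that share spare capacity. Zhao and Dán gave a logarithmic approximation for dimensioning edge nodes and placing $n$ services when a single node may fail. We ask how far this guarantee extends when any $k$ nodes may fail, assuming that idle standbys need no dedicated resources and are not limited in number. For $\log n\le k\le 2^{(\log n)^{1/4}}$, we prove under the Gap Exponential Time Hypothesis (Gap-ETH) that no polynomial-time algorithm has ratio $o(k/\log k)$. This is tight within a factor of $O(\log k)$, as a greedy algorithm that shares nothing has ratio $O(k+\log n)$. For every fixed $g$, we also obtain ratio $O(k/g+\log^2 n)$ in randomized polynomial time. Finally, we consider how many times a fault-tolerant deployment must be replicated before its tolerance can be certified in polynomial time. Under Gap-ETH and in the same range of $k$, the answer is $\Theta(k/\log k)$.**

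## I. Introduction

Mobile edge computing (MEC) lets virtualized services (VSs) run close to the devices and physical processes that they serve. Many such VSs must remain available when MEC nodes fail. Reserving a resource for every backup instance is simple, but it multiplies the number of nodes that consume energy. An operator would rather let VSs share their spare capacity.

Zhao and Dán [1] captured this tradeoff in the joint resource dimensioning and placement (RDP) problem. They proved it NP-hard and gave a $3H_n$-approximation, where $n$ is the number of VSs and $H_n$ is the harmonic number. Their planning criterion is the failure of a single node. Since RDP contains set cover, their ratio is optimal up to a constant factor unless P = NP [2]. This leaves open how many simultaneous failures can be handled with a comparable guarantee.

In this paper we study the problem with $k$ node failures, denoted by RDP$_k$. As in [1], idle standby instances need no dedicated resources, and we allow any number of them. We prove the following results. The lower bounds apply for $\log n\le k\le 2^{(\log n)^{1/4}}$.

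1. Under Gap-ETH, an algorithm whose running time is a polynomial of degree $d$ has ratio $\Omega(k/(d\log k))$. Under the weaker Exponential Time Hypothesis (ETH), polynomial time does not suffice for ratio $k/(\log k\,(\log\log n)^{c'})$, for a constant $c'$ (Proposition 1).
2. A greedy algorithm has ratio $O(k+\log n)$. It retains the ratio $3H_n$ for up to $0.9\ln n$ failures (Proposition 2).
3. For $1\le g\le k$, a randomized algorithm has ratio $O(k/g+\log^2n)$ and running time of degree $O(g)$ (Proposition 3).
4. A polynomial-time test accepts every deployment that tolerates $k$ failures, and $O(k/\log k)$ copies of any accepted deployment tolerate $k$ failures (Proposition 4). Under Gap-ETH this order is optimal (Proposition 1).

The lower bound has to overcome two defenses available to the operator. First, the operator can replicate every node about $k/\log k$ times. We therefore make it hard to tell whether a deployment survives every $k$ failures, or is overloaded by a factor $\Omega(k)$ after losing only $O(\log k)$ locations. Second, the operator can reinforce the few locations that are at risk. We prevent this by making all locations of the same kind equally exposed.

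We review earlier work in Section II and define the problems in Section III. The lower bounds are proved in Section IV and the upper bounds in Section V. Section VI compares them, and Section VII lists open questions.

## II. Related Work

The starting point of our work is [1]. Multiple edge node failures are treated in [3] by robust optimization, with a focus on solution methods and their numerical performance. The strongest earlier lower bound that we know for RDP$_k$ is the factor $(1-o(1))\ln n$ inherited from set cover [2].

Reassignment of clients after failures is also studied for the capacitated center problem. [4] gives constant-factor approximations for uniform capacities. [5] handles arbitrary capacities for a constant number of failures, using Hall's condition. It also shows that a capacity check over all failure sets is coNP-complete when that number is part of the input. These works approximate the distance to a center, whereas we keep the latency bounds and approximate the cost. [6] studies minimum-cost assignments with vulnerable nodes, and [7] relates flow interdiction to the densest subgraph problem.

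In terms of methodology, our reduction is closest to threshold graph composition [8]–[10]. Guessing a hash value for each block of a witness, and using a code to make collisions rare, comes from these works. Compressing a gap formula into a few large blocks is standard [11]. The step that we add is to absorb the collisions in separate pools of shared capacity.

Our greedy algorithm combines the charging argument of [12] with exponential weights, as in [13]. Our linear program truncates capacities in the spirit of knapsack cover inequalities [14], and replaces a distribution by a small sample, as in [15].

## III. System Model and Problem Formulation

### A. Edge Computing Infrastructure

We use the model of [1] with a shorter notation. A *type* $t\in\mathcal T$ is a hardware configuration at a particular location. A node of type $t$ has an integer number $\omega_t\ge1$ of computational resources. Any number of nodes of each type may be opened. A *deployment* is a vector $z\in\mathbb Z_{\ge0}^{\mathcal T}$ of node counts, and we write $z(U)=\sum_{t\in U}z_t$.

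Let $\mathcal F$ be the set of VSs, let $n=|\mathcal F|\ge2$, and let $\omega=\min\{n,\max_t\omega_t\}$. We denote by $\mathcal F_t$ the set of VSs whose latency requirement is met by type $t$, and we call them *eligible* for $t$. Every VS is eligible for some type.

Any family of eligible sets can occur. To see this, give each VS its own base station and each type its own location, join the eligible pairs by links of latency one, and set all latency bounds to one.

### B. Virtualized Services and Availability

Up to $k\ge1$ nodes may fail simultaneously. A *stateless* VS has one primary instance and needs no protection. A *critical* VS has $k+1$ primary instances on distinct nodes. A *stateful* VS has one primary instance and any number of secondary instances. We denote by $\mathcal F^s$ the set of stateful VSs.

Each primary instance occupies one resource of an eligible node. A secondary instance occupies a resource only after it takes over.

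A solution consists of a deployment and a placement of the primary instances within the capacities. It is *feasible* if, for every set $K$ of at most $k$ nodes, the stateful VSs with primaries in $K$ can be assigned to distinct unoccupied resources of eligible nodes outside $K$. Secondary instances are kept wherever these assignments need them.

### C. Energy Consumption and Problem Formulation

An open node of type $t$ consumes base energy $p_t\ge0$. A primary instance of VS $f$ on it consumes execution energy $p_{f,t}\ge0$. The **RDP$_k$ problem** is to find a feasible solution of minimum total energy, denoted by Opt. For $k=1$ a stateful VS moves in only one scenario, so one secondary instance suffices and we recover the problem of [1].

We call a deployment *$k$-tolerant* if, after any set of at most $k$ nodes is removed, all stateful VSs can be assigned to the remaining eligible nodes within their capacities. The deployment of a feasible solution is $k$-tolerant. Conversely, any placement of the primaries becomes feasible if we add a $k$-tolerant deployment of empty nodes.

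The **certification problem** concerns a given deployment $z$. For a positive integer $\rho$, a *$\rho$-test* must accept if $z$ is $k$-tolerant, and must reject if $\rho z$ is not $k$-tolerant. Acceptance thus proves that $\rho$ copies of $z$ are safe.

We denote by $|I|$ the input length, with $k$ written in unary. Randomized algorithms must succeed with probability at least $2/3$. We write $\log$ for the base-two logarithm and $[n]$ for $\{1,\dots,n\}$.

## IV. Complexity Analysis

We first recall the problem from which we reduce.

**Gap-3SAT($\epsilon$) problem:** Given a 3-CNF formula $\varphi$ with $m$ clauses, distinguish $\mathrm{val}(\varphi)=1$ from $\mathrm{val}(\varphi)\le1-\epsilon$. Here $\mathrm{val}(\varphi)$ is the largest fraction of clauses satisfied by an assignment.

We use the randomized versions of two hypotheses.

- **Gap-ETH** [16], [17] (see also [11]) states that, for some $\epsilon,\delta>0$, Gap-3SAT($\epsilon$) cannot be solved in time $O(2^{\delta m})$.
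- **ETH** states that, for some $\delta>0$, 3SAT cannot be solved in time $O(2^{\delta m})$ [18].

For a constant $\epsilon>0$, [19] reduces 3SAT with $m_0$ clauses in polynomial time to Gap-3SAT($\epsilon$) with $m_0(\log m_0)^{O(1)}$ clauses. Hence ETH implies that, for a constant $\kappa$, this gap problem cannot be solved in time $2^{m/(\log m)^\kappa}$.

In our reduction a satisfying assignment describes a harmful failure set. Satisfiable formulas therefore give the expensive instances.

**Lemma 1.** *For every $\epsilon\in(0,1)$ there are constants $c_0,c_1\ge1$ with the following property. Let $\varphi$ be a 3-CNF formula with $m\ge8$ clauses, and let the integers $g,k,n$ satisfy $4\le g\le k$ and*

$$\log n\ \ge\ c_1\Big(\frac mg\log k+g\log^2k+(g+\log k)\log m\Big).\tag{1}$$

*In time $O(n^{c_0})$ one can construct an RDP$_k$ instance with $n$ VSs and a deployment $z^0$ of energy $3$ such that:*

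*(a) if $\mathrm{val}(\varphi)\le1-\epsilon$, then $z^0$ is the deployment of a feasible solution;*

*(b) if $\mathrm{val}(\varphi)=1$, then every $k$-tolerant deployment has energy at least $k/g$.*

*All VSs are stateful, all execution energies are zero, and there are three hardware configurations.*

*Proof.* Let

$$\lambda=\lceil 3m/g\rceil,\qquad \tau=\lceil(\ln k)/\epsilon\rceil,\qquad M=m^\tau .$$

Then $(1-\epsilon)^\tau\le1/k$ and $M\ge k^2$. Let $Q$ be a prime between $g\lambda k^{3\tau+3}$ and twice that number.

After adding unused variables, split the variables of $\varphi$ into $g$ blocks of size $\lambda$. A *check* is a sequence $C$ of $\tau$ clauses, so there are $M$ checks. Let $J(C)\subseteq[g]$ be the set of blocks whose variables occur in $C$. Note that $1\le|J(C)|\le3\tau$.

Let $\mathcal P$ be the set of the $Q2^\lambda$ polynomials

$$P(x)=a+\sum_{i=1}^{\lambda}\beta_ix^i,\qquad a\in\mathbb F_Q,\quad \beta(P)=(\beta_1,\dots,\beta_\lambda)\in\{0,1\}^\lambda .$$

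We say that $P$ passes through the points $(x,P(x))\in\mathbb F_Q^2$. Two distinct polynomials in $\mathcal P$ have at most $\lambda$ points in common.

A *signature* is a sequence $b=(b_1,\dots,b_g)$ of points of $\mathbb F_Q^2$. We denote by $b_{-l}$ this sequence without $b_l$. A *shift* is a vector $r\in\{0,1\}^\lambda$.

**Types.** We create three kinds of types, indexed by blocks $l$, polynomials $P$, shifts $r$ and signatures $b$.

| Kind | Index | Number of types | Node capacity | Base energy |
|---|---|---|---|---|
| Core | $(l,P)$ | $N_0=gQ2^\lambda$ | $n$ | $1/N_0$ |
| Signature pool | $(r,b)$ | $N_1=2^\lambda Q^{2g}$ | $\omega_1=\lceil M/k^2\rceil$ | $1/(2kN_1)$ |
| Collision pool | $(r,l,b_{-l})$ | $N_2=g2^\lambda Q^{2g-2}$ | $\omega_2=\lambda Mk^{3\tau+1}$ | $1/(2kN_2)$ |

The deployment $z^0$ has one node of each core type and $2k$ nodes in each pool. Each kind contributes energy $1$.

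**Services.** We create one VS for each tuple $(r,b,C,(P_l)_{l\in J(C)})$ that meets two conditions:

- $P_l$ passes through $b_l$ for every $l\in J(C)$;
- giving each block $l\in J(C)$ the values $\beta(P_l)\oplus r$ satisfies all clauses of $C$.

This VS is eligible for the core types $(l,P_l)$ with $l\in J(C)$, for the signature pool $(r,b)$, and for the collision pools $(r,l,b_{-l})$ with $l\in[g]$.

Exactly $2^\lambda$ polynomials pass through each point, so there are at most $2^{\lambda(3\tau+1)}Q^{2g}M$ such VSs. We have $\tau=O(\log k)$ and $\log Q=O(\log^2k+\log m)$. For a suitable $c_1$, condition (1) thus implies that the number of VSs, the number of types and all capacities are at most $n$.

We reach exactly $n$ VSs by adding dummy stateful VSs that are eligible for all core types. The construction takes time polynomial in $n$.

**Proof of (a).** Place every primary instance on an eligible core node of $z^0$, and fix a set of at most $k$ failed nodes. A core node has room for all VSs. We therefore only need to consider the *stranded* VSs, whose eligible core nodes have all failed. No dummy VS is stranded, since $N_0>k$. Every pool still has at least $k$ nodes, all of them empty.

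Let $K_l$ be the set of polynomials $P$ for which the core node $(l,P)$ has failed. Call a point *$l$-crowded* if two distinct members of $K_l$ pass through it. There are at most $k^2\lambda$ such points for each $l$.

Consider a stranded VS with shift $r$ and signature $b$. If no $b_l$ is $l$-crowded, assign the VS to the signature pool $(r,b)$. Otherwise assign it to the collision pool $(r,l,b_{-l})$, where $l$ is the least index for which $b_l$ is $l$-crowded.

We first bound the load of a signature pool $(r,b)$ that receives a VS. For each $l$, at most one $P\in K_l$ passes through $b_l$. Define an assignment $\alpha$ by giving block $l$ the values $\beta(P)\oplus r$ if this $P$ exists, and arbitrary values otherwise. Each VS assigned to the pool is determined by its check, and $\alpha$ satisfies all clauses of that check. The load is thus at most

$$((1-\epsilon)m)^\tau\le M/k\le k\omega_1 .$$

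Now consider a collision pool $(r,l,b_{-l})$. For a VS assigned to it, there are at most $k^2\lambda$ choices of $b_l$, $M$ choices of the check, and $k^{3\tau}$ choices of the failed polynomials. The load is at most

$$k^2\lambda\cdot M\cdot k^{3\tau}=k\omega_2 .$$

Every pool can carry its load, which proves (a).

**Proof of (b).** Let $(\alpha_1,\dots,\alpha_g)$ be a satisfying assignment, written block by block. Consider a $k$-tolerant deployment that spends energy $E_0,E_1,E_2$ on the three kinds of types. It has $N_0E_0$ core nodes, and $2kN_1E_1$ and $2kN_2E_2$ nodes in the two kinds of pools.

Choose a shift $r$ and elements $a_1,\dots,a_g\in\mathbb F_Q$ independently and uniformly. Let $P_l$ have constant term $a_l$ and $\beta(P_l)=\alpha_l\oplus r$. There are $Q^g$ signatures $b$ such that $P_l$ passes through $b_l$ for all $l$. Each of them, together with each check $C$, defines a VS $(r,b,C,(P_l)_{l\in J(C)})$. Let $Y$ be the set of these VSs, so that $|Y|=Q^gM$.

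Call a type *relevant* if some VS in $Y$ is eligible for it. The relevant types are the $g$ core types $(l,P_l)$, together with $Q^g$ signature pools and $gQ^{g-1}$ collision pools.

Each $P_l$ is uniform in $\mathcal P$. Given $r$, the polynomials pass through prescribed points independently, each with probability $1/Q$. A fixed type of each kind is therefore relevant with probability, respectively,

$$\frac1{Q2^\lambda}=\frac g{N_0},\qquad \frac1{2^\lambda Q^g}=\frac{Q^g}{N_1},\qquad \frac1{2^\lambda Q^{g-1}}=\frac{gQ^{g-1}}{N_2}.$$

Let $V$ be the number of core nodes of relevant types, and let $R$ be the total capacity of the relevant pools. Then $\mathbb E[V]=gE_0$. Using $\omega_1\le2M/k^2$ and the choice of $Q$, we also have

$$\mathbb E[R]=2k\omega_1Q^gE_1+2k\omega_2gQ^{g-1}E_2\le\frac{|Y|}{k}\,(4E_1+2E_2).$$

If $V\le k$, then all relevant core nodes may fail, and tolerance requires $R\ge|Y|$. Hence $V/k+R/|Y|\ge1$ for every outcome. Taking expectations and using $g\ge4$ gives

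$$1\le\frac gk\,(E_0+E_1+E_2),$$

which proves (b). □

We call an integer function $k(n)$ *admissible* if it is computable in time $O(n)$ and satisfies $\log n\le k(n)\le2^{(\log n)^{1/4}}$ for all large $n$.

**Proposition 1.** *There are constants $c,c'>0$ such that the following holds for every admissible $k=k(n)$. It holds even with only stateful VSs, zero execution energies and three hardware configurations.*

*(i) Assume Gap-ETH, and fix $d\ge1$. No algorithm with running time $O(|I|^d)$ is a $\rho$-approximation for RDP$_k$, or a $\rho$-test, with*

$$\rho\le\frac{c\,k}{d\log k}\quad\text{for all large }n.$$

*(ii) Assume ETH. No polynomial-time algorithm is a $\rho$-approximation for RDP$_k$, or a $\rho$-test, with*

$$\rho\le\frac{k}{\log k\,(\log\log n)^{c'}}\quad\text{for all large }n.$$

*Proof.* If $\rho<k/(3g)$, either kind of algorithm distinguishes the two cases of Lemma 1. An approximation returns energy at most $3\rho<k/g$ in case (a), and at least $k/g$ in case (b). A test accepts $z^0$ in case (a). It rejects in case (b), because $\rho z^0$ has energy less than $k/g$. It remains to choose the parameters.

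For (i), take $\epsilon$ and $\delta$ from Gap-ETH, and let $c_2=\max\{4,4c_0c_1/\delta\}$. Given a formula with $m$ clauses, set

$$L=\Big\lfloor\frac{\delta m}{c_0d}\Big\rfloor,\qquad n=2^L,\qquad k=k(n),\qquad g=\lceil c_2d\log k\rceil .$$

For large $m$ we have $4\le g\le k$ and

$$c_1\frac mg\log k\le\frac{\delta m}{4c_0d}\le\frac L2 .$$

The other terms of (1) are $O(L^{3/4})$, so Lemma 1 applies. The construction and the algorithm together take time $O(n^{c_0d})=O(2^{\delta m})$. With $c=1/(7c_2)$ we have $\rho<k/(3g)$, which contradicts Gap-ETH.

For (ii), take the constants $\epsilon$ and $\kappa$ obtained from [19], and set

$$L=\Big\lfloor\frac{m}{(\log m)^{\kappa+1}}\Big\rfloor,\qquad n=2^L,\qquad k=k(n),\qquad g=\lceil(\log m)^{\kappa+2}\log k\rceil .$$

Again $4\le g\le k$ for large $m$, and the right side of (1) is $o(L)$. The total running time is $2^{O(L)}\le2^{m/(\log m)^\kappa}$. Since $\log m\le2\log\log n$, the choice $c'=\kappa+3$ gives $\rho<k/(3g)$ for large $m$. This contradicts ETH. □

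## V. Approximation Algorithms

We begin with an algorithm that reserves a dedicated resource for every secondary instance. We then use it as a building block for an algorithm that shares resources, and finally we treat certification.

### A. Placement with Dedicated Resources

Create one *unit* for each required primary instance. A *star* $(t,S)$ consists of a type $t$ and a nonempty set $S$ of at most $\omega_t$ units, which belong to distinct VSs in $\mathcal F_t$. Its cost is

$$c(t,S)=p_t+\sum_{u\in S}p_{u,t},$$

where $p_{u,t}$ is the execution energy of the VS of unit $u$.

The algorithm has a parameter $q\in\{0,k\}$ and uses a fixed rational $\gamma\in(0,1)$. A stateful unit must be selected $q+1$ times, and every other unit once.

**Algorithm 1: Greedy placement**

1. Give every unit $u$ the weight $w_u=1$.
2. Among the stars whose units all have positive weight, select one that minimizes $c(t,S)/w(S)$, and open a new node for it.
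3. For each $u\in S$, place its primary instance on this node if this is its first selection. Otherwise reserve a resource for a secondary instance.
4. For each $u\in S$, set $w_u=0$ if it has been selected often enough. Otherwise multiply $w_u$ by $\gamma$.
5. Return to step 2 if a positive weight remains.

**Lemma 2.** *Algorithm 1 runs in polynomial time, and its energy consumption is at most*

$$\Big(1+\frac{\ln\omega+q\ln(1/\gamma)}{1-\gamma}\Big)\mathrm{Opt}.$$

We defer the proof to the appendix.

**Proposition 2.** *RDP$_k$ has a deterministic polynomial-time $O(k+\log\omega)$-approximation. For $k\le0.9\ln n$ its ratio is at most $3H_n$.*

*Proof.* Take $q=k$ and $\gamma=0.3$. Every stateful VS owns a resource on $k+1$ distinct nodes, so the solution is feasible. The first claim follows from Lemma 2. Since $(1+0.9\ln(10/3))/0.7<3$, the ratio for $k\le0.9\ln n$ is at most $1+3\ln n\le3H_n$. □

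### B. Dimensioning with Shared Resources

For a nonempty $Y\subseteq\mathcal F^s$, a real vector $z\ge0$ and an integer $g\ge1$, define

$$a_t(Y)=\frac{\min\{\omega_t,|Y\cap\mathcal F_t|\}}{|Y|},\qquad \Psi_g(z,Y)=\sum_tz_t\min\{a_t(Y),1/g\}.$$

Here $a_t(Y)$ is the largest fraction of $Y$ that one node of type $t$ can serve. These quantities describe tolerance within a factor of two.

**Lemma 3.** *Let $z$ be a deployment.*

*(a) If $z$ is $k$-tolerant, then $\Psi_g(z,Y)\ge1$ for all $Y$ and all $g\le k$.*

*(b) If $\Psi_k(z,Y)\ge2$ for all $Y$, then $z$ is $k$-tolerant.*

*Proof.* Claim (a) is immediate if at least $g$ nodes have $a_t(Y)\ge1/g$. Otherwise remove these nodes. The others can serve $Y$, so their values $a_t(Y)$ sum to at least one, and none of these values is truncated.

For (b), removing at most $k$ nodes decreases $\Psi_k(z,Y)$ by at most one. The remaining nodes that can serve some VS in $Y$ thus have total capacity at least $|Y|$. Hall's theorem gives the assignment. □

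Fix $1\le g\le k$. For a sequence $S$ of $g$ stateful VSs and for $y\in[n]$, let

$$U(S,y)=\{t:\ \omega_t\ge y/g\text{ and }\mathcal F_t\text{ contains a member of }S\}.$$

Our linear program (LP) minimizes $\sum_tp_tz_t$ over real $z\ge0$, subject to

$$\frac{z(U)}g+\sum_{t\notin U}z_t\,a_t(Y)\ge1\qquad\text{for all }U=U(S,y)\text{ and all }\emptyset\ne Y\subseteq\mathcal F^s.\tag{2}$$

**Lemma 4.** *The LP can be solved in time $|I|^{O(g)}$, and its value is at most $\mathrm{Opt}$. Every feasible $z$ satisfies $\Psi_g(z,Y)\ge1/2$ for all $Y$.*

*Proof.* There are at most $n^{g+1}$ sets $U$. For each of them, separating (2) amounts to minimizing the submodular function

$$Y\mapsto\sum_{t\notin U}z_t\min\{\omega_t,|Y\cap\mathcal F_t|\}-\big(1-z(U)/g\big)|Y|.$$

Submodular minimization, and linear optimization with a separation oracle, take polynomial time [20]. This gives the running time. The left side of (2) is at least $\Psi_g(z,Y)$, so the bound on the value follows from Lemma 3(a).

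Now fix $Y$, and let $y=|Y|$ and $\mu_t=|Y\cap\mathcal F_t|/y$. Draw $S$ uniformly from $Y^g$, and consider the expected coefficient of $z_t$ in (2) for $U=U(S,y)$.

If $\omega_t<y/g$, the coefficient is $a_t(Y)=\min\{a_t(Y),1/g\}$. Otherwise its expectation is at most

$$\frac{1-(1-\mu_t)^g}g+\mu_t(1-\mu_t)^g\le2\min\{\mu_t,1/g\}=2\min\{a_t(Y),1/g\}.$$

Averaging (2) over $S$ gives $2\Psi_g(z,Y)\ge1$. □

**Algorithm 2: LP rounding**

1. Place the primary instances by Algorithm 1 with $q=0$ and $\gamma=1/2$.
2. Compute an optimal solution $z$ of the LP, and let $\theta=\lceil32k/g+96(\log n+2)\ln n\rceil$.
3. Independently round each $\theta z_t$ up or down to an integer $\hat z_t$ with mean $\theta z_t$.
4. Open $\hat z_t$ additional empty nodes of each type $t$.

**Proposition 3.** *For $1\le g\le k$, Algorithm 2 runs in time $|I|^{O(g)}$. With probability at least $3/4$ it returns a feasible solution of energy $O(k/g+\log^2n)\,\mathrm{Opt}$.*

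*Proof.* The running time follows from Lemmas 2 and 4. Step 1 uses energy at most $(1+2\ln\omega)\mathrm{Opt}$. By Markov's inequality, step 4 uses at most $8\theta\,\mathrm{Opt}$ with probability at least $7/8$. It remains to show that $\hat z$ is $k$-tolerant with probability at least $7/8$.

The rounding satisfies $\mathbb E[e^{-\hat z_t}]\le e^{-\theta z_t/2}$. For every $A\subseteq\mathcal T$ and $\ell>0$, Markov's inequality thus gives

$$\Pr\big[\hat z(A)<\theta z(A)/2-\ell\big]\le e^{-\ell}.\tag{3}$$

For $y\in[n]$, let $j_t(y)$ be the least power of two that is at least $\max\{g,y/\omega_t\}$. For fixed $y$ it takes at most $\log n+2$ values. For a sequence $S$ of $j$ stateful VSs, let

$$A(y,S)=\{t:\ j_t(y)=j\text{ and }\mathcal F_t\text{ contains a member of }S\}.$$

Apply (3) with $\ell=6j\ln n$. Except with probability $n\sum_{j\ge1}n^{-5j}\le1/8$, all these sets satisfy

$$\hat z(A(y,S))\ge\theta z(A(y,S))/2-6j\ln n.\tag{4}$$

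Assume (4), fix $Y$, and let $y=|Y|$, $j_t=j_t(y)$ and $\mu_t=|Y\cap\mathcal F_t|/y$. Define

$$\psi_t=\min\{\mu_t,\ \omega_t/y,\ 1/g\},\qquad \pi_t=\frac{1-(1-\mu_t)^{j_t}}{j_t}.$$

Then $\Psi_g(z,Y)=\sum_tz_t\psi_t$. Furthermore, $\psi_t/4\le\pi_t\le\psi_t$, by the definition of $j_t$ and because

$$\tfrac12\min\{j\mu,1\}\le1-(1-\mu)^j\le\min\{j\mu,1\}.$$

For each value $j$ taken by the $j_t$, average (4) over $S\in Y^j$ and divide by $j$. Summing over these values and using Lemma 4, we obtain

$$\begin{aligned}\Psi_g(\hat z,Y)\ge\sum_t\hat z_t\pi_t&\ge\frac\theta2\sum_tz_t\pi_t-6(\log n+2)\ln n\\&\ge\frac\theta{16}-6(\log n+2)\ln n\ \ge\ \frac{2k}g.\end{aligned}$$

Hence $\Psi_k(\hat z,Y)\ge(g/k)\Psi_g(\hat z,Y)\ge2$ for every $Y$, and Lemma 3(b) applies. □

### C. Certification of a Deployment

The next test rests on a counting observation. A set of $h$ failed types splits the VSs into at most $2^h$ classes according to their eligibility. If $2^h$ is much smaller than the replication factor, then it suffices to examine one class at a time.

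**Algorithm 3: Certification**

1. For every $f\in\mathcal F^s$ and $y\in[n]$, let $U_{f,y}=\{t:\ z_t\ge1,\ f\in\mathcal F_t,\ \omega_t\ge y\}$.
2. For each such set with $z(U_{f,y})\le k$, use maximum flow to determine whether all stateful VSs can be assigned without the nodes of these types.
3. Accept if and only if all these assignments exist.

**Proposition 4.** *For $k\ge1024$, Algorithm 3 is a polynomial-time $\rho$-test with $\rho=\lceil4k/\log k\rceil$.*

*Proof.* The algorithm solves at most $n^2$ flow problems, and it accepts every $k$-tolerant deployment.

Suppose that $\rho z$ is not $k$-tolerant. Let $\Gamma(Y)=\{t:z_t\ge1,\ \mathcal F_t\cap Y\ne\emptyset\}$. By Hall's theorem, there are a set of at most $k$ failed nodes and a nonempty $Y\subseteq\mathcal F^s$ such that the surviving nodes with types in $\Gamma(Y)$ have total capacity less than $|Y|$.

Let $D\subseteq\Gamma(Y)$ consist of the types that lose at least half of their nodes, and let $x=2|Y|/\rho$. Then

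$$|D|\le z(D)\le\frac{2k}\rho\le\frac{\log k}2,\qquad \sum_{t\in\Gamma(Y)\setminus D}z_t\omega_t<x.\tag{5}$$

Set $y=\lceil x\rceil\in[n]$. By (5), $U_{f,y}\subseteq D$ for every $f\in Y$. The set $D$ has at most $\sqrt k$ subsets. Thus there is a set $Y'\subseteq Y$ with $|Y'|\ge|Y|/\sqrt k$ whose members all have the same set $U_{f,y}=U$. Since $z(U)\le k$, the algorithm examines $U$.

Every type in $\Gamma(Y')\setminus U$ has an integer capacity less than $y$, and hence less than $x$. By (5), the nodes of these types in $z$ have total capacity less than

$$(z(D)+1)\,x\le\frac{(\log k+2)\log k}{4k}\,|Y|\le\frac{|Y|}{\sqrt k}\le|Y'|,$$

where the second inequality uses $k\ge1024$. The assignment does not exist, and the algorithm rejects. □

## VI. Discussion

**Reach of the logarithmic guarantee.** By Proposition 2, a logarithmic ratio is attainable for $k=O(\log n)$. By Proposition 1, under Gap-ETH it is unattainable in polynomial time for every admissible $k$ with $k/(\log n\log\log n)\to\infty$. This locates the number of failures at which the guarantee of [1] is lost, up to a factor of $\log\log n$.

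**Running time and ratio.** Consider an admissible $k\ge\log^3n$ and a sufficiently large constant $d$. Under Gap-ETH, the best ratio in time $O(|I|^d)$ lies between $\Omega(k/(d\log k))$ and $O(k/d)$. For certification in polynomial time, Propositions 1 and 4 give the exact order $\Theta(k/\log k)$ under the same hypothesis.

**Role of the hypotheses.** Taking $g=k$ in Proposition 3 gives ratio $O(\log^2n)$ in time $|I|^{O(k)}$. For $k=\lceil\log^3n\rceil$, for example, the gaps of Proposition 1 for RDP$_k$ therefore cannot be NP-hard unless NP has randomized quasi-polynomial algorithms.

## VII. Conclusion

We have shown that, under Gap-ETH and for $\log n\le k\le2^{(\log n)^{1/4}}$, no polynomial-time algorithm approximates the minimum energy for $k$ node failures within $o(k/\log k)$. In this range, the worst-case ratio of dedicated protection is thus within a factor of $O(\log k)$ of the best possible.

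We have closed the remaining logarithmic gap for certification, but not for dimensioning. Our hard instances also use unrestricted latency patterns and more than $k$ secondary instances per VS. It remains open whether the lower bound holds for a tree backhaul, or when every stateful VS has exactly $k$ secondary instances.

## Appendix: Proof of Lemma 2

*Proof.* There are at most $(k+1)n$ iterations. To implement step 2 for a type $t$, keep one unit of positive weight for each eligible VS that has one. This loses nothing, because the remaining units of a critical VS are interchangeable.

If $\eta$ is the least ratio for this type, then the best stars are those that maximize $\sum_{u\in S}(\eta w_u-p_{u,t})$. One of them is a prefix of the units sorted by decreasing $\eta w_u-p_{u,t}$. As $\eta$ varies, only $O(n^2)$ orders occur, so we can try every prefix of every order.

In each iteration, charge $\eta w_u$ to every selected unit $u$, where $\eta$ is now the ratio of the selected star. The total charge is the cost of the selected stars, which is at least the energy consumed.

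An optimal solution partitions the units into stars of total cost at most Opt. Fix one of these stars, and let $c^*$ be its cost. Consider an iteration in which its weight changes from $W>0$ to $W'$, and let $\Delta$ be the weight of its selected units before the update.

Its units of positive weight form a candidate star, so $\eta\le c^*/W$. Its units are therefore charged at most $c^*\Delta/W$. We also have $W-W'\ge(1-\gamma)\Delta$. If $W'>0$, it follows that

$$\frac\Delta W\le\frac1{1-\gamma}\cdot\frac{W-W'}W\le\frac1{1-\gamma}\ln\frac W{W'}.$$

In the single iteration with $W'=0$, we have $\Delta/W\le1$. The initial weight is at most $\omega$, and every positive weight is at least $\gamma^q$. The logarithms telescope, so the total charge to this star is at most

$$c^*\Big(1+\frac{\ln(\omega/\gamma^q)}{1-\gamma}\Big).$$

Summing over the stars of the optimal solution proves the lemma. □
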